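# Efficient Equilibria in Common Agency Models without Prisoners' Dilemmas

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study complete information common agency when the principals care about each other's bids. In such games every truthful equilibrium can be inefficient. I show that an efficient equilibrium nevertheless exists if no group of principals faces a prisoners' dilemma in bids at the margin. The externalities may otherwise be large, asymmetric and of mixed sign. The result assumes smooth quasi-concave utility functions, an agent who values bids through their sum, and a deep pockets condition. It also needs either a payoff irrelevant public announcement by the agent, or an action set without isolated points together with a form of strict quasi-concavity. For linear externalities and unlimited budgets, I determine exactly which invertible externality matrices guarantee an efficient equilibrium. Finally, an example shows that binding budgets can cause inefficiency without any prisoners' dilemma.

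## 1 Introduction

In a common agency game, several principals offer payments in order to influence one agent. The central welfare result for these games is that competing offers can reach an efficient outcome. Bernheim and Whinston (1986) proved this for quasi linear utility by means of truthful equilibria. Dixit et al. (1997) showed that truthful equilibria remain efficient under general utility functions.

These results assume that no principal cares about what the others pay. However, lobbies have allies and rivals, and sellers hold shares in their competitors. Boultzis (2020) studies the resulting externalities in bids. He shows that truthful equilibria are efficient under deep pockets and *conflict of interests*, which says that no change of bids alone is a Pareto improvement. This covers small externalities, as well as symmetric equilibria of certain symmetric games. Outside these conditions, he finds that efficient equilibria exist in some examples and not in others. He attributes the failure to a prisoners' dilemma: the principals would gain by raising their bids together, but each prefers to lower his own.

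A large class of games lies between these two cases. Conflict of interests fails as soon as one way of splitting the agent's bill is worse for all principals than another. This can happen even if every principal dislikes every bid, so that there is no prisoners' dilemma. Do efficient equilibria exist in these games?

My main result, proposition 3, says that they do. It assumes smooth quasi-concave utility functions, deep pockets, and an agent who values bids through their sum. It also requires room for offers that the agent does not take. A public announcement with no effect on payoffs provides this room. So does an action set without isolated points, under a form of strict quasi-concavity.

The result cannot be reached through truthful equilibria, since there are games that meet all my assumptions in which every truthful equilibrium is inefficient. The idea is that a wasteful way of splitting the bill is a bad outcome but a good threat. If it is attached to an action that the agent does not choose, it stops a principal from withdrawing his bid.

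For linear externalities and unlimited budgets the answer is exact, and the action set is arbitrary. Proposition 4 gives a necessary and sufficient condition on an invertible externality matrix for every game with that matrix to have an efficient equilibrium. If the principal submatrices are also invertible, then efficiency is guaranteed for every group of principals if and only if there is no prisoners' dilemma (proposition 5).

The closest earlier work is Boultzis (2020), whose model and equilibrium concept I use. Ko (2011) studies existence and the core without externalities in bids. Peters (2001) and Martimort and Stole (2002) study common agency with direct externalities, and Szentes (2015) lets contracts depend on other contracts. Here, bids depend only on the agent's choice. Feng (2026) gives a method for constructing equilibria, mainly for principals who do not care about their rivals' outcomes. Prat and Rustichini (2003), Jackson and Wilkie (2005) and Ellingsen and Paltseva (2016) find failures of efficient contracting when several players take actions.

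Some of my ingredients have precedents. Martimort and Stole (2003) show that unchosen offers enlarge the equilibrium set under direct externalities, and Jehiel et al. (1996) use externalities as threats in auctions. My equilibria are weakly truthful in the sense of Prat and Rustichini (2003). Elliott and Golub (2019) describe Pareto improvements through the matrix of marginal externalities. My fixed point step is a covering argument in the tradition of the Knaster–Kuratowski–Mazurkiewicz lemma.

Section 2 sets up the model and section 3 states the main result. Section 4 treats linear games, section 5 examines the assumptions through examples, and section 6 gives applications. Section 7 concludes. The main proof is in appendix A and the other proofs are in appendix B.

## 2 Model

### 2.1 Setting

For $x\in R^n$, I write $\tilde x=\sum_i x_i$. The inequality $x\geq y$ holds in each coordinate, and $x\gg y$ means that it is strict in each coordinate. The vector of ones is $\mathbf 1$.

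There is one agent and there are $n\geq2$ principals.

***Agent.*** The agent chooses an action $a$ from a compact metric space $A$. If he receives the bids $b\in R^n_+$, his utility is $u_0(a,\tilde b)$. This function is continuous on $A\times R_+$ and strictly increasing in $\tilde b$.

***Principals.*** Principal $i$ has a budget $\overline b_i(a)\in(0,\infty]$. A pair $(a,b)\in A\times R^n_+$ is feasible if $b\leq\overline b(a)$. A bidding function $b_i:A\to R_+$ is feasible if it respects the budget at every action.

The utility $u_i(a,b)$ of principal $i$ is differentiable in $b$, with gradient $g_i(a,b)$. Both $u_i$ and $g_i$ are continuous on $A\times R^n_+$, and $\partial u_i/\partial b_i<0$. I write $u=(u_1,\dots,u_n)$.

***Timing.*** The principals choose feasible bidding functions simultaneously. Then the agent chooses an action and collects the corresponding bids.

### 2.2 Equilibrium

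**Definition 1.** *Equilibrium*: An action $a^o$ and feasible bidding functions $b(\cdot)$ form an equilibrium if:

**a)** $a^o$ is optimal for the agent given $b(\cdot)$, and

**b)** there is no principal $i$, feasible $b_i'(\cdot)$ and action $a'$ that is optimal for the agent given $(b_i'(\cdot),b_{-i}(\cdot))$, such that $u_i(a',b_i'(a'),b_{-i}(a'))>u_i(a^o,b(a^o))$.

Under this definition, a deviation must be unprofitable however the agent breaks ties.

**Definition 2.** *Efficiency*: A feasible pair is efficient if no feasible pair is weakly better for the agent and all principals, and strictly better for one of them. An equilibrium is efficient if $(a^o,b(a^o))$ is efficient.

I refer to truthful equilibria only in games with unlimited budgets. There, an equilibrium is *truthful* if $u_i(a,b(a))\leq u_i(a^o,b(a^o))$ for all $i$ and $a$, with equality whenever $b_i(a)>0$.

### 2.3 Additional assumptions

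**Assumption A.** *Quasi-concavity*

For all $i$ and $a$, the function $u_i(a,\cdot)$ is quasi-concave on the feasible bids.

**Assumption B.** *No prisoners' dilemma*

At no feasible pair is there a nonzero $d\geq0$ such that $g_i(a,b)\cdot d\geq0$ for every $i$ with $d_i>0$.

I call such a vector $d$ a prisoners' dilemma. It describes a group whose members can raise their bids together at no marginal cost to any of them, although each loses by raising his bid alone. In the language of complementarity theory, assumption B says that the matrix $-\partial u/\partial b$ is strictly semimonotone (Cottle et al., 1992).

**Assumption C.** *Weak conflict of interests*

At every feasible pair there is an $e\in R^n$ with $\tilde e>0$ and $g_i(a,b)\cdot e<0$ for all $i$.

Assumption C asks only for one direction in which the agent gains and all principals lose. This direction need not be feasible.

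Let $\underline U=\max_a u_0(a,0)$. For $U\geq\underline U$, let $\tau(a,U)$ solve $u_0(a,\tau)=U$, if a solution exists. This is the bill for giving the agent utility $U$ at action $a$. The ways to split it form the set

$$\Delta(a,U)=\{b\geq0:\tilde b=\tau(a,U)\}.$$

**Assumption D.** *Deep pockets*

There is a level $\overline U>\underline U$ with the following properties.

**D1.** For all $a$, the bill $\tau(a,\overline U)$ exists and is smaller than every budget $\overline b_i(a)$.

**D2.** For every $a$ there is a $b\in\Delta(a,\overline U)$ such that, for all $i$,

$$u_i(a,b)<\theta_i:=\min\{u_i(a',b'):a'\in A,\ b'\in\Delta(a',\overline U),\ b'_i=0\}.$$

Thus, the principals can afford a bill so large that each would rather pay nothing, under any action, than pay his share of it. This differs from the assumptions of the same name in Boultzis (2020). It concerns the single level $\overline U$, which can be far above the equilibrium level.

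**Assumption E.** *Room for threats*

One of the following holds.

**E1. Announcements.** $A=A'\times\{0,1,\dots,n\}$, and utilities and budgets do not depend on the second coordinate.

**E2. Strict quasi-concavity.** $A$ has no isolated points. Each $u_i(a,\cdot)$ is strictly quasi-concave on every set of feasible bids with a given total.

**E3. Cumulative externalities.** $A$ has no isolated points. Each $u_i$ depends on the other bids only through their sum. On every set of feasible bids with a given total, it is a strictly quasi-concave function of $b_i$.

Any game satisfies E1 once the agent can accompany his action with a public announcement on which bids may depend. Under E2 and E3 nothing is added to the game.

**Proposition 1.**

**(i)** Assumption B implies assumption C.

**(ii)** Assumption B holds if $\sum_{j\neq i}\max\{\partial u_i/\partial b_j,0\}<|\partial u_i/\partial b_i|$ for all $i$ at all feasible pairs.

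**(iii)** Let $u_0=v_0(a)+\tilde b$ and $u_i=h_i(a,b)-c_i(b_i)$, where $|h_i|\leq L(1+\tilde b)$ for some $L$, and $c_i(x)/x\to\infty$ as $x\to\infty$. Then assumption D holds for all sufficiently large budgets.

Proof: See appendix B.1.

Part (ii) places no restriction on negative externalities.

## 3 Results

I first record how to verify an equilibrium. The argument is standard; compare proposition 3 in Boultzis (2020).

**Proposition 2.** *Calculation*

**A.** Let $b(\cdot)$ be feasible and bounded. Suppose that the agent is indifferent among all actions, that $\inf_a b_i(a)=0$ for all $i$, and that $u(a,b(a))\leq u(a^o,b(a^o))$ for all $a$. Then $(a^o,b(\cdot))$ is an equilibrium.

**B.** Let $A$ be finite and let $(a^o,b(\cdot))$ be an equilibrium. Then:

**(Bi)** $u(a,b(a))\leq u(a^o,b(a^o))$ for every action $a$ that is optimal for the agent.

**(Bii)** Each principal bids zero at some action that is optimal for the agent.

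Proof: See appendix B.2.

The next proposition is the main result.

**Proposition 3.** *Efficiency*

Every game that satisfies assumptions A, C, D and E has an efficient equilibrium. In particular, under A, D and E, an efficient equilibrium exists whenever there is no prisoners' dilemma.

Proof: See appendix A.

To see the difficulty, start from an efficient outcome. Each principal needs an alternative that keeps him from lowering his bid. This alternative must give the agent the same utility and must be financed by the other principals. Moreover, no principal may prefer it.

Now fix the agent's utility and a target distribution of utility among the principals. At each action, consider a split of the bill that follows this target. As long as every small change of the split benefits some principal, weak conflict of interests implies that the best of these outcomes is efficient. The target can be moved until one of two things happens. Either some bid reaches zero, or a change of the split appears that benefits nobody at the margin. In the second case, quasi-concavity lets this change continue, still benefiting nobody, until some bid reaches zero. Either event supplies the required alternative for one principal. A fixed point argument finds a target and a utility level for the agent at which all principals have one at once.

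## 4 Linear games

A game is **linear** if budgets are unlimited and

$$u(a,b)=v(a)-Mb,\qquad u_0=v_0(a)+\tilde b.$$

Here $v$ and $v_0$ are continuous, and the $n\times n$ matrix $M$ has a positive diagonal. Bernheim and Whinston (1986) study the identity matrix. I do not impose assumptions D and E in this section.

Call $\beta\geq0$ *undominated* if there is no $b\geq0$ other than $\beta$ with $Mb\leq M\beta$ and $\tilde b\geq\tilde\beta$. For invertible $M$, define $\mu$ by $M^T\mu=\mathbf 1$.

**Proposition 4.** *Characterization*

Let $M$ be invertible. The following are equivalent.

**(i)** Every linear game with matrix $M$ has an efficient equilibrium.

**(ii)** Every linear game with matrix $M$ and two actions has an efficient equilibrium.

**(iii)** The vector $\mu$ has a positive coordinate. Moreover, there are an undominated $\beta$ and a $p\gg0$ with $\tilde p=\tilde\beta$ and $Mp\geq M\beta$.

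Proof: See appendix B.3.

Since $\mu\cdot Me=\tilde e$, the first condition in (iii) is exactly weak conflict of interests. By comparison, conflict of interests at all feasible pairs requires every coordinate of $\mu$ to be positive. The second condition says that some undominated split can be replaced by one in which everybody pays and nobody gains.

For a group $S$ of principals, let $M_S$ be the corresponding principal submatrix. It describes the games in which only the members of $S$ take part.

**Proposition 5.** *Prisoners' dilemmas*

**(i)** If $M$ is invertible and admits no prisoners' dilemma, every linear game with matrix $M$ has an efficient equilibrium.

**(ii)** If $M$ admits a prisoners' dilemma, there is a group $S$ of at least two principals with the following property. In any game with matrix $M_S$, finitely many actions and constant $v$ and $v_0$, all equilibria are inefficient. This remains true with announcements and with any positive budgets.

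**(iii)** Suppose that all $M_S$ are invertible. Then every linear game among every group of at least two principals has an efficient equilibrium if and only if $M$ admits no prisoners' dilemma.

Proof: See appendix B.4.

Part (iii) refers to all groups because an outsider can neutralize a prisoners' dilemma. Let the rows of $M$ be $(1,-2,0)$, $(-2,1,0)$ and $(\frac12,\frac12,1)$. Principals 1 and 2 face the dilemma of example 1 in Boultzis (2020). Yet condition (iii) of proposition 4 holds, with $\mu_3=1$, $\beta=(1,1,0)$ and $p=(\frac12,\frac12,1)$.

## 5 Discussion

Three examples mark the limits of proposition 3. The calculations for examples 1 and 3 are in appendix B.5.

**Example 1**

There are two principals, budgets are unlimited, $A=\{1,2\}$ and $u_0=\tilde b$. Principal $i$ favours action $i$, and the other principal $j$ resents what $i$ pays for it:

$$u_i(i,b)=1-b_i-b_i^2,\qquad u_j(i,b)=-b_j-b_j^2-2b_i.$$

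Assumptions A to D hold. In every equilibrium, each principal bids $B=(1+\sqrt5)/2$ for his favourite action and nothing for the other. The outcome is inefficient, since both principals gain if the loser takes over $1/2$ of the winner's payment. Thus, assumption E cannot be dropped.

Now add announcements. The truthful equilibria are unchanged, so they are all inefficient. However, replace the bids at action 1 and announcement 0 by $(B-\frac12,\frac12)$, and keep all other bids. This gives an efficient equilibrium, in which the old bids serve as threats.

**Example 2**

Remove the squared terms from example 1. Assumptions A, B and D1 hold, but D2 fails. There is no equilibrium, with or without announcements. Indeed, suppose that the agent chooses action $i$ and receives a total of $T$. Principal $j$ obtains at most $-T$. By raising the total at action $j$ to $T$, he can obtain at least $1-T$. Assumption D2 excludes such endless bidding wars.

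**Example 3**

There are three principals, with budgets $7$, $30$ and $7$, and two actions. At action 0, $u_0=\tilde b$ and $u_i=\tilde b-4b_i$. At action 1,

$$u_0=\tilde b-15,\quad u_1=u_0-6-2b_1+b_3,\quad u_2=1-\frac{u_0}{8}-b_3,\quad u_3=6-b_3.$$

There is no prisoners' dilemma. Yet the only equilibrium outcome, with or without announcements, is action 0 with zero bids. It gives everybody zero. Action 1 with bids $(0,22,0)$ gives $7$ to the agent and $(1,\frac18,6)$ to the principals.

With announcements and unlimited budgets, this second outcome is an efficient equilibrium outcome. Thus, budgets are a separate cause of inefficiency. The principals can afford the better outcome, but they cannot afford the threat that would sustain it.

## 6 Applications

### 6.1 Markets with cross ownership

A buyer chooses an allocation $a$ of orders among $n$ sellers. Seller $i$ has a list price $r_i(a)$ and a cost $k_i(a)$, and offers a discount $b_i(a)$. His profit is $\pi_i=r_i(a)-k_i(a)-b_i$. Because of cross ownership, he maximizes $\sum_jM_{ij}\pi_j$, where $M_{ii}=1$ and $M_{ij}\geq0$. The buyer has quasi linear utility.

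If prices, costs and the buyer's valuation are continuous, this is a linear game without a prisoners' dilemma. By proposition 5, it has an efficient equilibrium for every invertible matrix of ownership weights, however large or unequal they are.

### 6.2 Lobbying with allies and rivals

A government with utility $v_0(a)+\tilde b$ chooses a policy $a\in[0,1]$. Lobby $i$ has utility

$$u_i=v_i(a)-b_i-c_i(b_i)+\sum_{j\neq i}\gamma_{ij}(a)b_j .$$

The functions $v_0$, $v_i$ and $\gamma_{ij}$ are continuous. The cost of raising funds, $c_i$, is increasing, continuously differentiable and strictly convex, with $c_i(x)/x\to\infty$. Assume that budgets are large and that $\sum_{j\neq i}\max\{\gamma_{ij}(a),0\}<1$ for all $i$ and $a$.

By propositions 1 and 3, the game with announcements has an efficient equilibrium. If $\gamma_{ij}(a)=\gamma_i(a)$ for all $j\neq i$, then E3 holds and no announcements are needed. In that case the only restriction on externalities is $\gamma_i(a)<1/(n-1)$. The corresponding cases in Boultzis (2020) require either small externalities of a common sign or identical lobbies.

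## 7 Conclusions

Under smooth quasi-concave preferences, deep pockets and room for threats, only a prisoners' dilemma can prevent the existence of an efficient equilibrium. In linear games with an invertible externality matrix, proposition 4 gives the exact boundary.

These are existence results. Inefficient equilibria may coexist with the efficient one, and example 1 shows that the truthful refinement can select them. I leave open whether quasi-concavity can be dropped from proposition 3, and what replaces assumption B when budgets bind.

## A Appendix

### Proof of proposition 3

Fix one of E1, E2 and E3 that holds. Under E1, steps 1 to 6 refer to the action set $A'$. Subtract constants from the utility functions so that $\theta_i=0$ for all $i$.

The function $\tau$ is continuous on $A\times[\underline U,\overline U]$, because $u_0$ is continuous and strictly increasing in the total. Hence the set

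$$\Omega=\{(a,b):b\in\Delta(a,U)\text{ for some }U\in[\underline U,\overline U]\}$$

is compact. By D1, its elements lie strictly below all budgets. Put $H=\{d\in R^n:\tilde d=0\}$.

For feasible pairs $(a,b)$ and $(a,b')$, quasi-concavity gives

$$u_i(a,b')\geq u_i(a,b)\ \Rightarrow\ g_i(a,b)\cdot(b'-b)\geq0. \tag{1}$$

If in addition $(a,b')\in\Omega$, then

$$u_i(a,b')>u_i(a,b)\ \Rightarrow\ g_i(a,b)\cdot(b'-b)>0. \tag{2}$$

To obtain (2), raise $b'_i$ slightly, apply (1), and use $\partial u_i/\partial b_i<0$.

**Step 1. Regular pairs.**

Call $(a,b)\in\Omega$ *regular* if $b\gg0$ and $\max_i g_i(a,b)\cdot d>0$ for every nonzero $d\in H$. Regularity is an open property in $\Omega$, since it suffices to check unit vectors $d$. Call a pair *almost regular* if it belongs to the closure of the set of regular pairs.

Let $(a,b)$ be almost regular. Then

$$\text{no }d\in H\text{ satisfies }g_i(a,b)\cdot d>0\text{ for all }i. \tag{3}$$

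Otherwise the same inequalities would hold at a nearby regular pair, where $-d$ would contradict regularity. Moreover,

$$(a,b')\text{ feasible and }u(a,b')\geq u(a,b)\ \Rightarrow\ \tilde b'\leq\tilde b. \tag{4}$$

Indeed, suppose that $\tilde b'>\tilde b$. Take $e$ from assumption C at $(a,b)$, and choose $r>0$ so that $d=b'-b-re\in H$. By (1), $g_i(a,b)\cdot d>0$ for all $i$, contrary to (3).

**Step 2. The set of regular targets.**

Let $X=H\times[\underline U,\overline U]$. A pair $(a,b)$ *follows* the target $x=(w,U)\in X$ if $b\in\Delta(a,U)$ and $u(a,b)=w+t\mathbf 1$ for some $t\in R$. Define

$$G=\{x\in X:\text{for every }a,\text{ some regular pair }(a,b)\text{ follows }x\}.$$

The set $G$ is bounded, since $u$ is bounded on $\Omega$. It contains no target with $U=\underline U$, because $\Delta(a,\underline U)=\{0\}$ for some $a$.

I claim that $G$ is open in $X$. Following $x$ means solving

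$$u(a,b)-t\mathbf 1=w,\qquad \tilde b=\tau(a,U)$$

for $(b,t)$. The derivative of the left side is the linear map

$$(d,s)\mapsto(g_1\cdot d-s,\ \dots,\ g_n\cdot d-s,\ \tilde d). \tag{5}$$

At a regular pair this map is invertible. Indeed, if $(d,s)$ is in its kernel, then $d\in H$ and all $g_i\cdot d$ are equal. Regularity, applied to $d$ and $-d$, gives $d=0$ and then $s=0$.

By the implicit function theorem with the continuous parameter $(a,x)$, the set of all $(a,x)$ such that a regular pair $(a,b)$ follows $x$ is open in $A\times X$. Since $A$ is compact, $G$ is open.

**Step 3. The target $(0,\overline U)$ belongs to $G$.**

Fix $a$, and let $q(a)$ minimize $\max_iu_i(a,b)$ over $\Delta(a,\overline U)$. By D2, $u(a,q(a))\ll0$. Every $p\in\Delta(a,\overline U)$ with $p_i=0$ has $u_i(a,p)\geq0$. Hence $q(a)\gg0$.

Take a nonzero $d\in H$ and move from $q(a)$ in direction $d$ until some coordinate $i$ reaches zero. There, principal $i$ is strictly better off. By (2), $g_i(a,q(a))\cdot d>0$. Thus $(a,q(a))$ is regular.

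Suppose that $u_k(a,q(a))<\max_iu_i(a,q(a))$ for some $k$. Since (5) is invertible, there are $d\in H$ and $s$ with $g_i\cdot d=s$ for $i\neq k$ and $g_k\cdot d=s+1$. Then $d\neq0$, and regularity applied to $-d$ gives $s<0$. A small move in direction $d$ lowers the maximum, which is a contradiction. So all $u_i(a,q(a))$ are equal, and $(a,q(a))$ follows $(0,\overline U)$.

**Step 4. Threats.**

I first define a closed cone $Z\subset H$. Under E1 and E2, let $Z=H$. Under E3, let $Z$ consist of the nonnegative multiples of the vectors

$$d^S=\mathbf 1_S-\frac{|S|}{n}\mathbf 1,$$

where $S$ is a nonempty proper subset of the principals and $\mathbf 1_S$ is its indicator. In this case, nonzero elements of $Z$ have no zero coordinate.

Suppose that $(a,b)\in\Omega$ is not regular and $b\gg0$. Then some nonzero $d\in Z$ satisfies $g_i\cdot d\leq0$ for all $i$. Under E1 and E2 this is the definition. Under E3, for $d\in H$,

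$$g_i\cdot d=\eta_id_i,\qquad\text{where }\eta_i=\frac{\partial u_i}{\partial b_i}-\frac{\partial u_i}{\partial b_j}\text{ for any }j\neq i.$$

So a pair with $b\gg0$ is regular if all $\eta_i$ are positive or all are negative. Otherwise there is a nonempty proper $S$ with $\eta_i\leq0$ on $S$ and $\eta_i\geq0$ outside $S$. Then the pair is not regular, and $d^S$ is the required vector. It also follows that, under E3, no two $\eta_i$ have opposite strict signs at an almost regular pair.

Let $(a,b)$ be almost regular, with $b\in\Delta(a,U)$. A *threat against $i$* from $(a,b)$ is a $p\in\Delta(a,U)$ such that

$$p_i=0,\qquad p-b\in Z,\qquad g_j(a,b)\cdot(p-b)\leq0\ \text{ for all }j.$$

The case $p=b$ is allowed. By (2), every threat satisfies

$$u(a,p)\leq u(a,b). \tag{6}$$

Let $\partial G$ be the boundary of $G$ relative to $X$. Let $F_i$ be the set of $x\in\partial G$ for which there is a threat against $i$ from some almost regular pair that follows $x$. Each $F_i$ is closed, by compactness of $\Omega$ and continuity of the gradients.

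The sets $F_i$ cover $\partial G$. To see this, take $x\in\partial G$. Passing to limits from $G$ shows that, for every $a$, an almost regular pair $(a,b)$ follows $x$. Since $x\notin G$, one of these pairs is not regular. If its $b$ has a zero coordinate, then $b$ itself is a threat. Otherwise, move from $b$ along the vector $d\in Z$ found above until a coordinate reaches zero.

Finally,

$$(w,\overline U)\in F_i\ \Rightarrow\ w_i>\min_jw_j. \tag{7}$$

Indeed, let $p$ be a threat against $i$ from a pair $(a,b)$ that follows $(w,\overline U)$. Then $0\leq u_i(a,p)\leq u_i(a,b)$. If $w_i$ were minimal, we would have $u(a,b)\geq0\gg u(a,q(a))$. By (2), the vector $b-q(a)$ would then violate (3) at $(a,q(a))$.

**Step 5. Some target belongs to every $F_i$.**

Define the continuous functions

$$\delta_i(x)=\min\{1,\operatorname{dist}(x,F_i)\},\qquad \rho(x)=\operatorname{dist}(x,G),\qquad \sigma(x)=\rho(x)-\operatorname{dist}(x,X\setminus G),$$

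with $\delta_i=1$ if $F_i$ is empty. Let $P$ be the orthogonal projection of $R^n$ onto $H$. Choose $\ell$ so that $|w|<\ell$ on the closure of $G$, and put $Y=\{(w,U)\in X:|w|\leq\ell\}$.

For each positive integer $k$, send $x=(w,U)\in Y$ to the point of $Y$ nearest to

$$\big(w+P\delta(x)-k\rho(x)w,\ \ U+\sigma(x)\big).$$

By Brouwer's theorem this map has a fixed point $x_k=(w_k,U_k)$. Since $Y$ is the product of a ball and an interval, the fixed point has two properties:

* If $\sigma(x_k)<0$ then $U_k=\underline U$, and if $\sigma(x_k)>0$ then $U_k=\overline U$.
* $P\delta(x_k)=\kappa_kw_k$ for some $\kappa_k\geq k\rho(x_k)$, with $\kappa_k=k\rho(x_k)$ if $|w_k|<\ell$.

We have $x_k\notin G$. Otherwise $\sigma(x_k)<0$ and $U_k=\underline U$, which step 2 excludes. I now find an $x\in\partial G$ with $P\delta(x)=0$.

If $\rho(x_k)=0$ for some $k$, then $x_k\in\partial G$ and $\kappa_k=0$. So $x=x_k$ will do.

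Otherwise $\sigma(x_k)>0$ and $U_k=\overline U$ for all $k$. Since $G$ is open and contains $(0,\overline U)$, the numbers $|w_k|$ are bounded away from zero. Hence the $\kappa_k$ are bounded and $\rho(x_k)\to0$. A subsequence converges to some $x=(w,\overline U)\in\partial G$ with $P\delta(x)=\kappa w$ and $\kappa\geq0$. Choose $i$ with $x\in F_i$. Then $\delta_i(x)=0$ is a minimal coordinate of $\delta(x)$. If $\kappa>0$, then $w_i$ is a minimal coordinate of $w$, contrary to (7). So $\kappa=0$.

In both cases all $\delta_i(x)$ are equal. One of them is zero, because the $F_i$ cover $\partial G$. Thus $x$ belongs to every $F_i$.

**Step 6. The efficient outcome.**

Fix this $x=(w,U)$. For each $a$, choose an almost regular pair $(a,b(a))$ that follows $x$. The almost regular pairs that follow $x$ form a compact set, and their utility vectors have the form $w+t\mathbf 1$. Let $u^*$ be the largest of these vectors. Then $u(a,b(a))\leq u^*$ for all $a$.

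For each $i$, step 5 supplies an action $a^i$ and a threat $p^i\in\Delta(a^i,U)$ against $i$. By (6), $u(a^i,p^i)\leq u^*$.

Consider the feasible pairs $(a,b')$ with $u(a,b')\geq u^*$ and $u_0(a,\tilde b')\geq U$. Applying (4) to $(a,b(a))$ shows that each of them has $b'\in\Delta(a,U)$. So they form a nonempty compact set. Let $(a^o,b^o)$ maximize $\sum_{i=1}^nu_i$ on this set. A Pareto improvement on $(a^o,b^o)$ would belong to the same set, give the agent exactly $U$, and raise the sum. Therefore $(a^o,b^o)$ is efficient.

**Step 7. The bidding functions.**

Under E1, assign the bids $b^o$ to $(a^o,0)$ and the bids $p^i$ to $(a^i,i)$ for each $i$. Assign $b(a)$ to every other element $(a,m)$. The agent obtains $U$ everywhere, each principal bids zero somewhere, and no principal prefers another outcome to $(a^o,b^o)$. By proposition 2A, this is an equilibrium.

Now assume E2 or E3. Let $(a,b)$ be almost regular, with $b\in\Delta(a,U)$. Take $b'\in\Delta(a,U)$ with $b'\neq b$ under E2, or with $b'_j\neq b_j$ under E3. Then

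$$u_j(a,b')\geq u_j(a,b)\ \Rightarrow\ g_j(a,b)\cdot(b'-b)>0. \tag{8}$$

This follows by applying (2) to the midpoint of $b$ and $b'$, which principal $j$ strictly prefers to $b$. There are two consequences.

First, $b$ is the only $b'\in\Delta(a,U)$ with $u(a,b')\geq u(a,b)$. Under E2, another such $b'$ would contradict (3), by (8). Under E3, it would satisfy $\eta_j(b'_j-b_j)>0$ whenever $b'_j\neq b_j$. Since $b'-b$ has coordinates of both signs, two of the $\eta_j$ would have opposite strict signs, contrary to step 4. Hence $b^o=b(a^o)$. Also, pairs that follow $x$ have ordered utility vectors, so $(a,b(a))$ is the only almost regular pair at $a$ that follows $x$. In particular, $p^i$ is a threat from $(a^i,b(a^i))$.

Second, every threat $p\neq b$ from $(a,b)$ satisfies $u(a,p)\ll u(a,b)$. This follows from (8), since under E3 the vector $p-b$ has no zero coordinate.

Start from the bidding functions $b(\cdot)$ and consider each $i$ in turn. If $p^i=b(a^i)$, principal $i$ already bids zero at $a^i$. Otherwise $\tau(a^i,U)>0$ and $u(a^i,p^i)\ll u^*$. Since $a^i$ is not isolated, there are actions $a'$ arbitrarily close to it that differ from $a^o,a^1,\dots,a^n$ and from all actions modified so far. Replace the bids at such an $a'$ by

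$$\frac{\tau(a',U)}{\tau(a^i,U)}\,p^i\in\Delta(a',U).$$

Principal $i$ bids zero there. If $a'$ is close enough to $a^i$, the utilities of the principals remain below $u^*$. The resulting bidding functions satisfy proposition 2A, with outcome $(a^o,b^o)$. Q.E.D.

## B Other proofs and calculations

### B.1 Proof of proposition 1

**(i)** Fix a feasible pair, and consider the symmetric two player game whose payoff matrix has rows $g_1,\dots,g_n$. Every finite symmetric game has a symmetric mixed equilibrium (Nash, 1951). So there is a probability vector $e$ with $g_i\cdot e=\max_jg_j\cdot e$ whenever $e_i>0$. If this maximum were nonnegative, $e$ would be a prisoners' dilemma. Hence $g_i\cdot e<0$ for all $i$.

**(ii)** Given a nonzero $d\geq0$, a principal with the largest $d_i$ has $g_i\cdot d<0$.

**(iii)** Here $\tau(a,U)=U-v_0(a)$, and $v_0$ is bounded. The utility of a principal who pays nothing is bounded below by an affine function of $U$. Under the equal split, his utility is at most $L(1+\tau)-c_i(\tau/n)$. For large $U$ this is smaller, uniformly in $a$. Take such a level as $\overline U$, and take budgets above $\max_a\tau(a,\overline U)$. Q.E.D.

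### B.2 Proof of proposition 2

**A.** Let $U$ be the agent's utility. Suppose that $i$ deviates to $b_i'(\cdot)$ and that $a'$ is then optimal for the agent. The agent obtains at least $\sup_au_0(a,\tilde b(a)-b_i(a))$. This equals $U$, because $\inf_ab_i(a)=0$ and $u_0$ is uniformly continuous on compact sets. Hence $b_i'(a')\geq b_i(a')$. So principal $i$ obtains at most $u_i(a',b(a'))\leq u_i(a^o,b(a^o))$.

**B.** For (Bi), apply definition 1 with unchanged bidding functions and $a'=a$. For (Bii), suppose that $i$ bids a positive amount at every optimal action. Let him bid zero at all actions other than $a^o$. Then $a^o$ is the unique optimal action. Since $A$ is finite, it remains optimal when he lowers $b_i(a^o)$ slightly. This deviation is profitable. Q.E.D.

### B.3 Proof of proposition 4

I use the following theorem of Isermann (1974). A point of a polyhedron is Pareto efficient for finitely many linear objectives if and only if it maximizes a weighted sum of them with strictly positive weights. It follows that $\beta\geq0$ is undominated if and only if there is a $\lambda\gg0$ with

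$$M^T\lambda\geq\mathbf 1,\qquad (M^T\lambda)_j=1\text{ whenever }\beta_j>0. \tag{9}$$

In particular, if $\beta$ is undominated, so is every nonnegative vector whose support lies in that of $\beta$.

Clearly (i) implies (ii).

**(ii) implies (iii).** For $0<\varepsilon<1$, let $A=\{0,1\}$ and

$$v(0)=0,\quad v_0(0)=0,\qquad v(1)=M\mathbf 1,\quad v_0(1)=\varepsilon-n.$$

The pair $(1,b+\mathbf 1)$ gives the principals the same utility as $(0,b)$ and gives the agent $\varepsilon$ more. So an efficient equilibrium selects action 1, with undominated bids $\beta$. The agent's choice requires $\tilde\beta\geq n-\varepsilon>0$. By (Bii), action 0 is also optimal for him. Put $p=b(0)+\mathbf 1$. The agent's indifference and (Bi) give

$$p\geq\mathbf 1,\qquad Mp\geq M\beta,\qquad \tilde p-\tilde\beta=\varepsilon.$$

Since $\mu\cdot M(p-\beta)=\varepsilon>0$, the vector $\mu$ has a positive coordinate.

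Now let $\varepsilon\to0$ along a sequence on which $\beta$ has a fixed support $S$. Consider the polyhedron of all $(\beta,p)$ with $\beta\geq0$, $\beta_j=0$ outside $S$, $p\geq\mathbf 1$ and $Mp\geq M\beta$. Its image under the linear function $\tilde p-\tilde\beta$ is closed, so it contains zero. This gives the second condition.

**(iii) implies (i).** Let $S$ be the support of $\beta$, and take $\lambda$ from (9). Define

$$V(a)=v_0(a)+\lambda\cdot v(a),\qquad W(a)=v_0(a)+\mu\cdot v(a).$$

Let $A^*=A$ if $\mu$ has a negative coordinate. Otherwise let $A^*$ be the set of maximizers of $W$. Choose $a^o$ to maximize $V$ on $A^*$.

In both cases there is a bounded function $s:A\to R^n_+$ with $\mu\cdot s(a)=W(a^o)-W(a)$. Indeed, use a positive coordinate of $\mu$ when the right side is nonnegative, and a negative coordinate otherwise. Put $d(a^o)=0$ and

$$d(a)=M^{-1}\big(v(a)-v(a^o)+s(a)\big)+K(p-\beta)\quad\text{for }a\neq a^o.$$

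Since $p\gg0$, we can choose $K\geq0$ so large that $d_j(a)\geq0$ for all $a$ and all $j\notin S$. By construction,

$$\tilde d(a)=v_0(a^o)-v_0(a),\qquad Md(a)\geq v(a)-v(a^o).$$

Hence the bidding functions $b_i(a)=d_i(a)-\inf_{a'}d_i(a')$ satisfy proposition 2A. Moreover, $b_j(a^o)=0$ outside $S$.

Suppose that $(a,b')$ is a Pareto improvement on $(a^o,b(a^o))$. Then $a\in A^*$. This is trivial if $A^*=A$. If $\mu\geq0$, it follows from the identity $u_0+\mu\cdot u=W(a)$. By (9), the value of $u_0+\lambda\cdot u$ at $(a,b')$ is at most $V(a)\leq V(a^o)$. Its value at $(a^o,b(a^o))$ is exactly $V(a^o)$. Since $\lambda\gg0$, this is a contradiction. Q.E.D.

### B.4 Proof of proposition 5

**(i)** Appendix B.1 gives a probability vector $e$ with $Me\gg0$. Since $\mu\cdot Me=1$, the vector $\mu$ has a positive coordinate.

The polyhedron $\{b\geq0:Mb\leq M\mathbf 1,\ \tilde b\geq n\}$ contains $\mathbf 1$. It is bounded, since a nonzero recession direction would be a prisoners' dilemma. Let $\beta$ maximize $\tilde b-\mathbf 1\cdot Mb$ on it. Then $\beta$ is undominated. The vector $p=\mathbf 1+(\tilde\beta-n)e$ satisfies $p\gg0$, $\tilde p=\tilde\beta$ and $Mp\geq M\mathbf 1\geq M\beta$. So proposition 4 applies.

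**(ii)** Take a prisoners' dilemma $d$ with minimal support $S$. The positive diagonal of $M$ implies $|S|\geq2$. Restrict all vectors to $S$, so that $d\gg0$ and $M_Sd\leq0$.

Suppose that an equilibrium outcome has bids $b^o$ with $b^o_i>0$. By (Bii) and (Bi), some action has bids $p$ with $p_i=0$, $\tilde p=\tilde b^o$ and $M_Sp\geq M_Sb^o$. Put $z=p-b^o$. This vector is nonzero and sums to zero, so it has a positive coordinate. Take the largest $r>0$ such that $y=d-rz\geq0$. Then $\tilde y=\tilde d>0$ and $M_Sy\leq0$. So $y$ is a prisoners' dilemma with smaller support, which is a contradiction.

Thus, every equilibrium outcome has zero bids. A small multiple of $d$ is a Pareto improvement.

**(iii)** A prisoners' dilemma for $M_S$, extended by zeros, is one for $M$. The claim now follows from (i) and (ii). Q.E.D.

### B.5 Appendix to discussion

**Example 1.** The utility functions are concave, and assumption B follows from proposition 1(ii). Assumption D holds with $\overline U=7$, since $\theta_i=-14$ and the equal split yields at most $-14.75$.

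Consider an equilibrium without announcements, and let $T$ be the total at the chosen action. If $T=0$, both actions are optimal and (Bi) fails. So $T>0$. By (Bii), both actions are optimal and each principal bids zero at one of them. Hence one principal pays $T$ at action 1 and the other pays $T$ at action 2.

If each pays for the other's favourite action, each strictly prefers his own, contrary to (Bi). So principal $i$ obtains $1-T-T^2$ at action $i$ and $-2T$ at the other action. By (Bi), applied to both principals, these numbers are equal. This gives $T=B$. These bids form an equilibrium by proposition 2A, and it is truthful. Shifting $1/2$ of the payment to the loser raises his utility by $1/4$ and also benefits the winner.

Now allow announcements. In a truthful equilibrium, the equilibrium utility of $i$ determines his bid at action $i$. The equilibrium utility of $j$ then determines his bid at that action. So bids do not depend on the announcement, and the equilibrium is one of those just found.

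The modified bids in the text satisfy proposition 2A. For efficiency, consider any outcome with total $T\geq B$. At action 1, $u_2=b_2-b_2^2-2T\leq\frac14-2B$, with equality only at the proposed bids. At action 2, $u_1\leq\frac14-2B$, which is below the proposed utility of principal 1.

**Example 3.** Suppose that a group raises its bids. At action 0, a member with the largest increase loses. At action 1, the member with the highest index loses. So assumption B holds.

Consider an equilibrium, with or without announcements. The agent's utility $U$ is nonnegative. Given the budgets, every optimal choice that involves action 1 has $b_2>0$.

Suppose that action 1 is chosen, with bids $b$. By (Bii), principal 2 bids zero at an optimal choice that involves action 0. There, $u_2=U$ and $u_1\geq-3U$. By (Bi), $U\leq1-U/8-b_3$, so $U\leq1$ and $b_3\leq1$. Then principal 1 obtains at most $-4<-3U$ in equilibrium, contrary to (Bi).

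Suppose that action 0 is chosen and $U>0$. A principal who pays obtains less than $U$. By (Bi), the optimal choice at which he bids zero must involve action 1. Hence principal 2 does not pay, and $u_1+u_3=-2U$ in equilibrium. If principal 1 pays, the choice at which he bids zero has $u_1+u_3=U$, contrary to (Bi). Otherwise principal 3 pays everything and obtains $-3U$. The choice at which he bids zero gives him $6$, again contrary to (Bi).

Only action 0 with zero bids remains. By proposition 2A, the bids $(0,9,6)$ at action 1 support it.

Finally, allow announcements and unlimited budgets. At action 1, assign $(0,22,0)$ to one announcement and $(22,0,0)$ to the others. At action 0, split a total of $7$ equally. Proposition 2A applies. The outcome is efficient. At action 0 the utilities of the principals sum to at most zero. At action 1, the inequalities $u_3\geq6$, $u_2\geq\frac18$, $u_0\geq7$ and $u_1\geq1$ force $b=(0,22,0)$.
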